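# Limits of information flows in stochastic control: Meyer-σ-fields and orthogonal splittings of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer-σ-fields have been proposed to describe what a controller knows about a shock at the moment it hits. We determine which information flows of this instantaneous kind arise as limits of ordinary ones. We consider fully observed systems driven by a semimartingale, with bounded Lipschitz coefficients, compact sets of reversible and irreversible actions, and bounded continuous terminal rewards. Every sequence of models satisfying the uniform tightness condition (UT) has a subsequence along which the values of all these problems converge. Neither the noise nor the filtration is assumed to converge. The limits are exactly the models in which the noise splits into orthogonal pieces that can be controlled separately, and (UT) characterizes relative compactness in this class. For reversible controls we go further in two cases. For step processes that converge together with their jump counts, the limits are exactly the Meyer-σ-fields. For compound Poisson noise with a jump sensor, the limits under (UT) are classified by finite measures on normalized Lévy triplets, with necessary and sufficient conditions for convergence and for one information flow to be better than another.

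## 1. Introduction

A continuous-time control model stands for a system in which signals, decisions and shocks follow one another at very short intervals. When these intervals are sent to zero, the order of events is lost, although it may decide what the controller can achieve. Bank and Besslich (2020) proposed to restore it by making controls measurable for a Meyer-σ-field (Lenglart, 1980) between the predictable and the optional σ-field. They solved an irreversible investment problem in this way and called for a general approach. The idea has since been applied to portfolio choice by Bank and Körber (2022), Bank and Sedrakjan (2025) and Abbas Turki, Dro and Kharroubi (2026). It raises a basic question. Which kinds of instantaneous information can come out of ordinary models, and do Meyer-σ-fields account for all of them?

We answer this question for problems of the form
$$\text{Maximize}\quad \mathbb E[g(X_\infty)]\quad\text{where}\quad dX=f(X_-,a,C)\,dS .$$
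Here $S$ is an observed semimartingale, the action $a$ can be revised freely, and $C$ is nondecreasing. Both controls take values in compact sets. The functions $f$ and $g$ are bounded and continuous, and $f$ is Lipschitz in the state. We say that models converge if the values of all such problems do.

The limits have a simple description. The controller may write
$$S=S^1+\dots+S^r,\qquad [S^i,S^j]=0\quad(i\ne j),$$
and apply a separate predictable action to each piece. We call a filtered space with a directed family of such splittings, subject to a boundedness condition, a *split model*. A Meyer-σ-field gives the special case in which the pieces split off are signalled jumps.

Our main result, Theorem 3.1, has two parts. First, a family of split models is relatively compact if and only if it satisfies (UT), that is, if integrals of bounded strategies are uniformly bounded in probability. Second, every split model is a limit of classical models with finitely many dates. Thus orthogonality is the only constraint that survives the passage to the limit. Neither classical models nor Meyer models form a closed class.

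For reversible controls we obtain two more precise results. If the drivers are step processes that converge together with their jump counts, then the limits are exactly the Meyer models over the limiting process (Theorem 3.6). For compound Poisson processes with a jump sensor, the limits under (UT) correspond one-to-one to finite measures on normalized Lévy triplets. Values converge for all horizons if and only if these measures converge weakly, and they are ordered if and only if one measure is a garbling of the other (Theorem 4.2 and Corollary 4.4). In particular, we obtain a counterpart of a jump sensor for Brownian noise.

Let us relate this to earlier work. Under (UT), Jakubowski, Mémin and Pagès (1989) and Kurtz and Protter (1991) prove convergence of stochastic integrals when integrands and integrators converge together. Søjmark and Wunderlich (2023) and Wunderlich (2025) weaken this requirement, but they still restrict the oscillations of the integrands. Nearly optimal controls obey no such restriction. Following Aldous (1981) and Hoover (1991), Bartl et al. (2025) prove a Prokhorov theorem for filtered processes, and continuity of optimal stopping values at limits with continuous paths. For our problems, a filtered process is in general too small a limit object (Remark 3.2).

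Particular splittings are familiar. Relaxed controls divide a fixed noise among actions; see El Karoui, Nguyen and Jeanblanc-Picqué (1987), El Karoui and Méléard (1990) and, recently, Kotlov (2026). Song, Tang and Wu (2020) control jumps and diffusion separately. Averaged Hamiltonians like (4.1) below arise from fast oscillating regimes (Kushner, 1990). What we add is that, without any structural assumption, nothing but a splitting can occur, and that every splitting does occur. The stretching of time in our proof follows an idea of Kurtz (1991). Section 4 is modelled on the comparison of experiments by Blackwell (1953) and on the use of Choquet's conical measures by Le Cam (1986).

Section 2 starts from a toy example and sets up the framework. Section 3 contains the general limit theorem and the case of step processes. Section 4 treats Lévy noise and ends with an illustration. Estimates for semimartingales are collected in the Appendix.

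## 2. A general control framework with split noise

Throughout, filtrations satisfy the usual conditions and semimartingales start at $0$. We write $Y^*=\sup_t|Y_t|$. Convergence in law refers to the Skorokhod $J_1$ topology on $[0,\infty)$. The predictable and optional σ-fields are denoted by $\mathcal P$ and $\mathcal O$. By a Meyer-σ-field we mean a σ-field $\Lambda$ with $\mathcal P\subset\Lambda\subset\mathcal O$ that is generated by càdlàg processes. A $\Lambda$-stopping time is a stopping time whose graph lies in $\Lambda$. These graphs, together with $\mathcal P$, generate $\Lambda$ (Lenglart, 1980).

We first add a holding cost to the toy example of Bank and Besslich. Let $P$ be a compound Poisson process with rate $\lambda$ and jumps uniform on $[-1,1]$. For $\kappa\ge0$ consider
$$v(\kappa)=\sup_{|a|\le1}\mathbb E\Big[\int_0^1a\,dP-\kappa\int_0^1|a|\,dt\Big].\tag{2.1}$$
Predictable controls give $v=0$. A sensor that reveals jumps of size at least $\eta\le1$ gives $v=\lambda(1-\eta^2)/2$.

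Now let $P^n$ jump at rate $\lambda$, with jumps uniform on $[0,1]$ and on $[-1,0]$ in alternating periods of length $1/(2n)$. Then $P^n\to P$ in law. Predictable controls for $P^n$ give the value $(\lambda/2-\kappa)^+$ for every $n$.

No Meyer-σ-field over a filtration in which $P$ is a martingale reproduces these values. Indeed, a $\Lambda$-measurable control $a$ differs from some predictable control $a^0$ at only countably many times. The control $(a-a^0)/2$ has no holding cost and earns $\frac12\mathbb E\int a\,dP$. Hence $v(\kappa)\ge v(0)/2$ for all $\kappa$.

The correct limit splits $(t,P)$ into $(t/2,P^+)$ and $(t/2,P^-)$, where $P^\pm$ collect the positive and the negative jumps. The controller takes a separate position in each piece. This suggests the following notions. The dimension $d$ is fixed.

**Definition 2.1 (Split model).** A *splitting* of an $\mathbb R^d$-valued semimartingale $S$ is a finite tuple $(S^j)$ of $\mathbb R^d$-valued semimartingales with sum $S$ such that the matrix $[S^i,S^j]$ vanishes for $i\neq j$. It *refines* the splittings obtained by adding up groups of its pieces.

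A *split model* $M$ consists of a filtered probability space, a *driver* $S$ and a nonempty family $\Sigma$ of splittings of $S$ such that:

(i) any two elements of $\Sigma$ have a common refinement in $\Sigma$;

(ii) all pieces are constant after one common finite random time;

(iii) the following random variables are bounded in probability:
$$\sum_j\int_0^\infty H^j\cdot dS^j,\qquad (S^j)\in\Sigma,\quad H^j\text{ predictable with values in }[-1,1]^d .\tag{2.2}$$

A family of models satisfies **(UT)** if the bound in (iii) is uniform over the family.

**Example 2.2.** The model is *classical* if $\Sigma=\{(S)\}$. Then (iii) is automatic, and (UT) is the usual condition of this name, taken over the whole half-line. A classical model is *discrete* if its driver and filtration change only at finitely many deterministic dates.

Given a Meyer-σ-field $\Lambda$, take $\Lambda$-stopping times $T_1,\dots,T_r$ with disjoint graphs. The processes $\Delta S_{T_j}1_{\{t\ge T_j\}}$ and the remainder of $S$ form a splitting. The family of these splittings satisfies (i). When (ii) and (iii) hold, we call the result the *Meyer model* $M(S,\Lambda)$. This is the case if $S$ is a *step process*, that is, piecewise constant with finitely many jumps.

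**Definition 2.3 (Problems and convergence).** A *problem* $\pi=(A,I,f,g)$ consists of a compact metric space $A$, a compact set $I\subset\mathbb R$, and bounded continuous functions $f:\mathbb R^q\times A\times I\to\mathbb R^{q\times d}$ and $g:\mathbb R^q\to\mathbb R$, for some $q$. We require $f$ to be Lipschitz in its first argument, uniformly in the others. The problem is *finite* if $A$ and $I$ are finite, and *reversible* if $I$ is a singleton.

A *control* consists of a splitting $(S^j)\in\Sigma$, predictable $A$-valued processes $a^j$, and an adapted, left-continuous, nondecreasing $I$-valued process $C$ with $C_0=\min I$. Its state solves
$$X=\sum_j\int f(X_-,a^j,C)\,dS^j .\tag{2.3}$$
Its payoff is $\mathbb E[g(X_\infty)]$, and $V(M,\pi)$ is the supremum of all payoffs. We write $M_n\to M$ if $V(M_n,\pi)\to V(M,\pi)$ for every problem $\pi$.

**Remark 2.4.** The index $t$ only orders events. Calendar time can be a coordinate of $S$, and running rewards can be coordinates of $X$. Optimal stopping is the case $I=\{0,1\}$ with $f(\cdot,\cdot,1)=0$. For a reward process $P$ with $P_\infty=0$ and a risk clock $R$, the net gain $\int P\,dC-\int\rho(C)\,dR$ from irreversible investment is $X_\infty$, where $dX=-(C-C_0)\,dP-\rho(C)\,dR$.

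The process $C$ is common to all pieces. A warning that comes in time for an irreversible decision is therefore modelled by placing it before the shock, with the calendar coordinate standing still in between. We use $M(S,\Lambda)$ to represent $\Lambda$-measurable controls only for reversible problems.

We close this section with some notation. In every dimension $l$ we use the same smooth radial truncation $h(y)=y\,h_0(|y|)$, which has compact support and equals $y$ near $0$. Likewise we fix a smooth function $\chi(y)=\chi_0(|y|)$ that equals $|y|^2$ near $0$, is positive for $y\neq0$, and equals $1$ outside a compact set. Let $\mathcal D_l$ be the space of smooth functions on $\mathbb R^l$ that vanish at $0$ and are constant outside a compact set. For a Lévy triplet $\theta=(b,c,\nu)$ put
$$\theta(\varphi)=b\cdot\nabla\varphi(0)+\tfrac12\operatorname{tr}\big(c\nabla^2\varphi(0)\big)+\int\big(\varphi-h\cdot\nabla\varphi(0)\big)\,d\nu,$$
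$$\|\theta\|=\sum_i|b_i|+\theta(\chi)=\max_{e\in\{\pm1\}^l}\theta(\chi+e\cdot h).\tag{2.4}$$
An *Itô semimartingale* is one with absolutely continuous characteristics. We call their density $\theta_t$ its *triplet*. It is *piecewise Lévy* on $[0,T]$ if its triplet takes finitely many values and, on each cell $(t_i,t_{i+1}]$ of some grid $t_i=iT2^{-l}$, is constant and $\mathcal F_{t_i}$-measurable.

## 3. Limits of control models

**Theorem 3.1.**

(i) *A family of split models satisfies (UT) if and only if every sequence in it has a subsequence that converges to a split model.*

(ii) *Every split model is the limit of a sequence of discrete classical models satisfying (UT).*

*Hence the limiting values of (UT) sequences of classical models are exactly the values of split models.*

**Remark 3.2.** Splittings cannot be avoided by a better choice of filtration, Meyer-σ-field or time scale. Take $d=1$ and split $S=0$ into $t\wedge1$ and $-(t\wedge1)$. Consider the problem
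$$dX^1=dS,\qquad dX^2=a\,\frac{X^1_-}{1+|X^1_-|}\,dS,\qquad |a|\le1,\qquad g(x)=|x|\wedge1 .$$
It has value $0$. In a classical or Meyer model, value $0$ forces $S_\infty=0$ and $\int S_-\,dS\equiv0$. Then $S^2=[S]$, so $S\equiv0$ and no control moves the state. In the split model, however, the equation $dX=a\,dS$ lets the controller reach $X_\infty=2$.

For the proof it is convenient to drop orthogonality at times. A *system* is a filtered space with one finite tuple of $\mathbb R^d$-valued semimartingales that are constant after a finite random time. Controls, values and (UT) are defined as for a single splitting. We first reduce matters to countably many problems.

**Lemma 3.3.** *There is a sequence $(\pi_p)$ of finite problems with the following property. Given a problem $\pi$, a number $\varepsilon>0$ and a (UT) family of models or systems, some $\pi_p$ satisfies $|V(\cdot,\pi)-V(\cdot,\pi_p)|\le\varepsilon$ on the whole family. If $\pi$ is reversible, $\pi_p$ can be taken reversible.*

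*Moreover, convergent sequences of split models satisfy (UT), and convergence is induced by a pseudometric.*

*Proof.* For integers $q,k,N,L$, consider the problems with $A=\{1,\dots,k\}$ and $I=\{0,\dots,N\}$ for which $|f|$, $|g|$ and the Lipschitz constant of $f$ are at most $L$. Choose among them a countable set that is dense for locally uniform convergence. Let $(\pi_p)$ enumerate all the problems chosen.

Given $\pi$, round the actions to a fine finite subset of $A$. Round $C$ upwards to a finite subset of $I$ that contains both extreme points and moves every point only slightly. Upward rounding preserves monotonicity and left-continuity. By (UT), the suprema of all states are bounded in probability. On bounded sets of states, rounding changes the integrand in (2.3) uniformly little. By (UT) and Lemma A.1 it therefore changes all payoffs uniformly little. The same argument lets us replace $(f,g)$ by one of the chosen pairs.

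Next, let $\pi^R$ be the problem with $A=[-1,1]^d$, $dX=a\cdot dS$ and $g(x)=(|x|-R)^+\wedge1$. A family satisfies (UT) exactly when $V(\cdot,\pi^R)\downarrow0$ uniformly as $R\to\infty$. Every single model has this property. So if $V(M_n,\pi^R)\to V(M,\pi^R)$ for all $R\in\mathbb N$, then $(M_n)$ satisfies (UT). By the first part, $M_n\to M$ is equivalent to convergence of the countably many values for $\pi^R$ and $\pi_p$. ∎

The limit model will be built by sorting the noise according to what nearly optimal controls do with it. Let $M_n$ be systems with pieces $S^{n,j}$. For $p\le n$ let $\alpha^{n,p}$ be a control for $\pi_p=(A_p,I_p,f_p,g_p)$ in $M_n$. It gives the $j$th piece the label
$$\ell^{n,p,j}_t=(a^{n,p,j}_t,C^{n,p}_t)\in A_p\times I_p .$$
For a word $w\in W_p:=\prod_{i\le p}(A_i\times I_i)$ put
$$S^{n,w}=\sum_j\int1_{\{(\ell^{n,1,j},\dots,\ell^{n,p,j})=w\}}\,dS^{n,j},\qquad U^{n,p}=(S^{n,w})_{w\in W_p}.\tag{3.1}$$

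**Proposition 3.4.** *Suppose that $(M_n)$ satisfies (UT) and that its pieces are constant after times $\zeta_n$ that are bounded in probability. Assume for each $p$ that*

(a) *the payoff of $\alpha^{n,p}$ is $V(M_n,\pi_p)-o(1)$;*

(b) *$(U^{n,p})_n$ is tight, and $[S^{n,v},S^{n,w}]^*\to0$ in probability for distinct $v,w\in W_p$.*

*Then there are a subsequence and a split model $M$ such that the values of all reversible problems converge to those of $M$. The splittings of $M$ are limits in law $U^p$ of $U^{n,p}$. Suppose that in addition*

(c) *$U^{n,p}$ is an Itô semimartingale whose triplet has norm at most a constant $K_p$.*

*Then the values of all problems converge, and $U^p$ satisfies (c) as well.*

*Proof.* *Step 1: the model.* Write $I_p=\{0,\dots,N_p\}$ and $\tau^{n,p}_i=\inf\{t>0:C^{n,p}_t\ge i\}\in[0,\infty]$. Then $C^{n,p}=i$ on $(\tau^{n,p}_i,\tau^{n,p}_{i+1}]$. Along a subsequence, all the $U^{n,p}$, $\tau^{n,p}_i$ and $\zeta_n$ converge jointly in law, to limits $U^p=(S^w)_{w\in W_p}$, $\tau^p_i$ and $\zeta$.

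Use the filtration generated by the processes $U^p$ and $t\wedge\tau^p_i$. We call these the coordinate processes. By (A3) of the Appendix and by (b), each $U^p$ is a tuple of pairwise orthogonal semimartingales, constant after $\zeta$. The linear relations between the $U^{n,p}$ pass to the limit. So the $U^p$ are successively finer splittings of one process $S$. This defines $M$. Condition (iii) of Definition 2.1 is checked in the next step.

*Step 2: $V(M,\pi)\le\liminf_nV(M_n,\pi)$ for every finite problem.* Let $D\ni0$ be a countable dense set of times at which all coordinate processes are a.s. continuous. Call a control *simple* if it changes only at finitely many times of $D$, and each choice is an a.s. continuous function of finitely many coordinates observed at earlier or equal times of $D$.

Every control $((a^w)_{w\in W_p},C)$ can be approximated by simple ones. For the $a^w$, note that the sets used by simple controls form an algebra that generates $\mathcal P$ on $(0,\infty)$, up to evanescent sets. For $C$, first use its value at the preceding point of a fine grid in $D$. Then approximate these finitely many variables in probability and take running maxima. By (A2) and Lemma A.1 the payoffs converge. So it suffices to treat a simple control.

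Evaluate its defining functions on the coordinate processes of $M_n$. This gives processes $a^{n,w}$ and $C^n$. In $M_n$, use $C^n$, and apply $a^{n,w}$ to the $j$th piece whenever its first $p$ labels spell $w$. This is a control in $M_n$. Its state is driven by the vector
$$\Big(\sum_w\int1_{\{a^{n,w}=a,\;C^n=c\}}\,dS^{n,w}\Big)_{(a,c)\in A\times I}.$$
This vector converges in law to its counterpart in $M$ by the continuous mapping theorem. By (A3) and tightness of $(\zeta_n)$, the payoffs converge. This proves the claim.

For a fixed splitting, actions can be rounded to a finite set. So the inequality extends to the problems $\pi^R$. Hence $V(M,\pi^R)\to0$, and $M$ is a split model.

*Step 3: $V(M,\pi_p)\ge\limsup_nV(M_n,\pi_p)$.* The state of $\alpha^{n,p}$ solves $dX=\sum_{w\in W_p}f_p(X_-,w_p)\,dS^{n,w}$, where $w_p$ is the last letter of $w$. By (a) and (A3), $V(M_n,\pi_p)$ converges to $\mathbb E[g_p(X_\infty)]$, where
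$$X=\sum_{w\in W_p}\int f_p(X_-,w_p)\,dS^w.\tag{3.2}$$
If $\pi_p$ is reversible, this is the state of a control in $M$ with a constant action on each piece.

In general, assume (c), and let $C=i$ on $(\tau^p_i,\tau^p_{i+1}]$. Suppose that $w_p=(a,i)$. Then $S^{n,w}$ vanishes up to $\tau_i^{n,p}$ and is constant from $\tau^{n,p}_{i+1}$ on. By (c) and (A2),
$$\sup_{t\le\tau^{n,p}_i+\delta}|S^{n,w}_t|\to0\quad\text{in probability as }\delta\to0,\text{ uniformly in }n .$$
Hence $S^w$ vanishes on the closed interval $[0,\tau_i^p]$. By right-continuity it is constant from $\tau^p_{i+1}$ on. Thus $S^w=\int1_{\{C=i\}}dS^w$, and (3.2) is again the state of a control in $M$.

Steps 2 and 3 give convergence for the relevant problems $\pi_p$. Lemma 3.3 completes the proof. ∎

**Proof of Theorem 3.1 (i).** If (UT) fails, the family contains models with $\inf_nV(M_n,\pi^n)>0$. No subsequence satisfies (UT), so by Lemma 3.3 none converges.

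Conversely, let $(M_n)$ satisfy (UT). We replace $M_n$ by a system to which Proposition 3.4 applies. The values of $\pi_1,\dots,\pi_n$ will change by $O(1/n)$, and the bound in (UT) will be kept. By Lemma 3.3 this is enough.

*Sampling.* As $\Sigma$ is directed, one splitting of $M_n$ achieves the values of $\pi_1,\dots,\pi_n$ up to $1/n$. By Lemma A.3, choose $1/n$-optimal grid controls $\alpha^{n,p}$ for this splitting. The processes $S^{n,w}$, $w\in W_p$, are then pairwise orthogonal.

Now sample the pieces and the filtration on a finer dyadic grid $t_0<\dots<t_L$. Sampling commutes with (3.1). By Lemma A.3, we can take the grid so fine and so long that the $n$ values and the $n$ payoffs change by at most $1/n$. Sampled covariations converge to the true ones. So we can also arrange that, with probability at least $1-1/n$, all sampled covariations in (b) with $p\le n$ stay below $1/n$.

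*Stretching.* Let $Y^p_i$ be the $i$th increment of the sampled vector $U^{n,p}$, and put
$$\gamma^{n,p}_i=\big|\mathbb E[h(Y_i^p)\mid\mathcal F_{t_{i-1}}]\big|_1+\mathbb E[\chi(Y^p_i)\mid\mathcal F_{t_{i-1}}].$$
By (A1), the sums $\sum_i\gamma_i^{n,p}$, $n\ge p$, are bounded in probability for each $p$. Choose $\varepsilon_p>0$ such that $\mathbb P(\varepsilon_p\sum_i\gamma^{n,p}_i>2^{-p})\le2^{-p}$ for all $n\geq p$. Let $e_1,e_2,\dots$ be independent standard exponential variables, independent of everything else, and set
$$\gamma^n_i=2^{-i}+\sum_{p\le n}\varepsilon_p\gamma_i^{n,p},\qquad\sigma_i=\sum_{k\le i}\gamma^n_ke_k .$$
The sums $\sum_i\gamma^n_i$ are bounded in probability. Hence so are the times $\zeta_n=\sigma_L$.

Let the $i$th step occur at time $\sigma_i$ instead of $t_i$. Use the filtration generated by the processes $\xi1_{\{t\ge\sigma_i\}}$ with $\mathcal F_{t_i}$-measurable $\xi$. A control of the sampled system carries over by using its $i$th choice on $(\sigma_{i-1},\sigma_i]$. Conversely, the value at $\sigma_i$ of a predictable process is measurable for $\mathcal F_{t_{i-1}}\vee\sigma(e_1,e_2,\dots)$. Conditioning on the $e_k$ shows that values and the bound in (UT) are unchanged.

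On $(\sigma_{i-1},\sigma_i]$ the stretched vector $U^{n,p}$ has the compound Poisson triplet
$$\theta(\varphi)=\mathbb E[\varphi(Y_i^p)\mid\mathcal F_{t_{i-1}}]/\gamma_i^n .$$
Its norm is $\gamma_i^{n,p}/\gamma^n_i\le1/\varepsilon_p$. This is (c). Tightness follows from (A2) and Aldous's criterion. Proposition 3.4 now gives the limit. ∎

For part (ii), the natural idea is to let the pieces move in turn. The difficulty is that the controller then sees one piece before acting on the next, which she cannot do in the split model. The next proof shows that a small buffer of past increments imitates this advantage.

**Lemma 3.5.** *Let $T$ be a power of two. Suppose that $M$ has a single splitting $(S^1,\dots,S^r)$, which is piecewise Lévy on $[0,T]$ and constant afterwards. Then $M$ is a limit of discrete classical models.*

*Proof.* By orthogonality, each triplet in the finite set $\Theta$ of those that occur is the triplet of $r$ independent Lévy processes. Fix $p$ and $\varepsilon>0$. All values below refer to one of the problems $\pi_1,\dots,\pi_p$.

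*Step 1: finitely many news items.* Choose $\varepsilon$-optimal grid controls for these problems, and refine the grid $(t_i)$ so that it carries them. Let $N_i$ be a finite-valued, $\mathcal F_{t_i}$-measurable variable that records the triplet and the choices of all these controls on $(t_i,t_{i+1}]$. Let $M^0$ be the model that observes only the pieces and, at each time $t_i$, the variable $N_i$. Then
$$V(M)-\varepsilon\le V(M^0)\le V(M).$$

The law of $M^0$ is obtained by alternating two operations. One runs independent Lévy pieces with the triplet specified by $N_i$. The other draws $N_{i+1}$ from its conditional law given the past. For small dyadic $\delta$, define $M^\delta$ by using instead the conditional law of $N_{i+1}$ given $N_0,\dots,N_i$ and the values of the pieces at the multiples of $\delta$ up to $t_{i+1}$. By martingale convergence, the law of $M^\delta$ tends to that of $M^0$ in total variation. Lemma A.3 gives $V(M^\delta)\to V(M^0)$.

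*Step 2: the discrete model.* Cut each cell of length $\delta$ into $n$ rounds of $r$ dates each. At the $j$th date of a round, the driver moves by a fresh increment distributed as the current $j$th Lévy piece over time $\delta/n$. Draw $N_{i+1}$ as in $M^\delta$, using the partial sums of the increments of each type $j$. Let the controller observe all increments and the $N_i$. This is a discrete classical model $M^{\delta,n}$. The $N_i$ and the cell sums of each type have the same joint law in $M^0$, $M^\delta$ and $M^{\delta,n}$.

By Dynkin's formula, each date adds at most $c\delta/n$ to the activity $\Gamma$ defined in the Appendix. Likewise, an increment exceeds $R$ with probability at most $c_R\delta/n$, where $c_R\to0$. The constants depend only on $\Theta$. By (A1), all these models together satisfy (UT), whatever the choice of $p,\varepsilon,\delta,n$.

Let $\bar V$ denote the value after two modifications. First, $C$ must be chosen at the start of each $\delta$-cell for the whole cell. Second, the state is replaced by the Euler scheme
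$$\bar X_{s+\delta}=\bar X_s+\sum_{a\in A}f(\bar X_s,a,C_{s+\delta})\,Z^a_s,\tag{3.3}$$
where $Z^a_s$ is the total increment exposed to action $a$ in $(s,s+\delta]$. Delaying $C$ to the grid changes it on at most $|I|$ cells. Hence (A2) and Lemmas A.1 and A.2(b) show that $V-\bar V\to0$ as $\delta\to0$, both for $M^\delta$ and, uniformly in $n$, for $M^{\delta,n}$.

The controls from Step 1 are functions of the $N_i$. They can be used in $M^{\delta,n}$ and have the same Euler payoffs there as in $M^0$. So, for small $\delta$ and all $n$,
$$\bar V(M^{\delta,n})\ge V(M)-2\varepsilon.\tag{3.4}$$

*Step 3: the buffer.* We claim that, for fixed $\delta$,
$$\limsup_n\bar V(M^{\delta,n})\le\bar V(M^\delta).\tag{3.5}$$
Let $A=\{1,\dots,k\}$ and $n>k$. Take any control in $M^{\delta,n}$, written as a function of the history. A controller in $M^\delta$ runs it on a virtual history, as follows.

She divides each cell into $n$ equal intervals. Let $\xi^j_l$ be the increment of the $j$th piece over the $l$th interval. She keeps one slot for each pair $(j,a)$.

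1. On interval $a=1,\dots,k$ she applies action $a$ to every piece and stores $\xi^j_a$ in slot $(j,a)$.
2. For $l=1,\dots,n-k$, she simulates round $l$ before interval $l+k$ begins. For $j=1,\dots,r$ in turn, she asks the given control for its action $a_j$ and feeds it the content of slot $(j,a_j)$ as the next increment. On interval $l+k$ she then applies $a_j$ to piece $j$ and refills that slot with $\xi^j_{l+k}$.
3. At the end of the cell she simulates the last $k$ rounds. She feeds them the contents of the slots $(j,1),\dots,(j,k)$ in this order, whatever actions are requested.

She uses the level of $C$ chosen by the given control at the start of the cell, and she passes the real $N_i$ on to it. This is a control in $M^\delta$.

The virtual history has the law of $M^{\delta,n}$. To see this, condition on the past at the start of a cell. The $\xi^j_l$ are then independent, with laws depending only on $j$. The index read next is determined by the values already read, and no index is read twice. So the values read are independent and have the required laws. (This is an elementary case of predictable sampling; see Kallenberg, 1988.) Moreover, the virtual increments of type $j$ are a permutation of the real ones. The cell sums therefore agree, and $N_{i+1}$ has the required conditional law given the virtual history.

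Every increment read in item 2 meets the same action in the real and in the virtual system. So the real and the virtual $Z^a_s$ differ by at most the sum of the norms of the $rk$ increments read in item 3. Each of these is distributed as a Lévy increment over time $\delta/n$. The difference thus tends to $0$ in probability, uniformly over controls. By (3.3), the terminal state is a continuous function of finitely many such variables, and they are tight by (UT). This proves (3.5).

*Conclusion.* By Steps 1 and 2 and (3.5), taking $\delta$ small and then $n$ large gives $|V(M^{\delta,n})-V(M)|\le3\varepsilon$ for $\pi_1,\dots,\pi_p$. Let $\varepsilon=1/p$ and $p\to\infty$. The resulting sequence satisfies (UT), so it converges to $M$ by Lemma 3.3. ∎

**Proof of Theorem 3.1 (ii).** By Lemma 3.3, the class of limits of discrete classical models is closed, and every approximating sequence satisfies (UT).

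Apply the proof of (i) to the constant sequence $M$. It gives a model with the same values whose splittings are successively finer Itô semimartingales $U^p$ with bounded triplets. The models with the single splitting $U^p$, stopped at time $2^p$, converge to it. So we may assume that $M$ has one splitting $U$, with bounded triplet, on $[0,T]$, where $T$ is a power of two.

By orthogonality, the triplet of $U$ lies a.e. in a bounded set of triplets with independent blocks. Lemma A.4 gives, on an extension, piecewise Lévy processes with triplets in this set that converge to $U$ in the Émery topology. They are again splittings of their sums. The extension does not change values, by Lemmas A.3 and 3.3. The corresponding models converge to $M$ by Lemma A.1. Lemma 3.5 applies to each of them. ∎

In general the limit lives on a time scale of its own. When the noise consists of separated shocks, no stretching is needed for reversible problems, and the splittings reduce to a Meyer-σ-field.

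**Theorem 3.6 (Meyer-σ-fields as limits).** *Let $S^n$ be step processes and let $N^n$ count their jumps. Assume that $(S^n,N^n)$ converges in law and that the last jump times are bounded in probability. Let $\Lambda^n$ be arbitrary Meyer-σ-fields. Then there are a subsequence, a version $S$ of the limit of $S^n$ on some filtered space, and a Meyer-σ-field $\Lambda$ such that*
$$V(M(S^n,\Lambda^n),\pi)\to V(M(S,\Lambda),\pi)\quad\text{for every reversible problem }\pi .$$
*Conversely, every Meyer model whose driver is a step process arises in this way with $\Lambda^n=\mathcal P$.*

*Proof.* By Lemma 3.3 we need only consider finite problems. We begin with an observation. If a step process has jump times $T_1<T_2<\cdots$, a control acts only through its values at these times. Suppose that an algebra generates $\Lambda$. Then controls measurable for the algebra approximate all $\Lambda$-measurable ones in the finite measure
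$$B\mapsto\mathbb E\sum_k2^{-k}1_B(T_k)1_{\{T_k<\infty\}},$$
and so they achieve the same value. In particular, $V(M(S,\Lambda),\pi)$ is the supremum over all $\Lambda$-measurable controls.

The total variations of the $S^n$ are bounded in probability, so (UT) holds. For each $n$ choose one splitting with $1/n$-optimal controls for $\pi_1,\dots,\pi_n$. The processes $S^{n,w}$, $w\in W_p$, share the jumps of $S^n$ among themselves. Tightness of $N^n$ keeps the jump times apart from each other and from $0$ with high probability. Thus (a) and (b) of Proposition 3.4 hold.

The limiting pieces $S^w$ are step processes. By orthogonality, each jump of $S$ is a jump of exactly one $S^w$ with $w\in W_p$, and the pieces have no other jumps. Let $\Lambda$ be generated by $\mathcal P$ and by the processes that count the jumps of the $S^w$. This is a Meyer-σ-field. At jump times, the controls of the limit model are those measurable for the algebra generated by $\mathcal P$ and the sets $\{\Delta S^w\ne0\}$. This algebra generates $\Lambda$, so the observation gives the first assertion.

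For the converse, let $\mathcal F^\Lambda_{T_k}$ be generated by the values of $\Lambda$-measurable processes at $T_k$. Reveal this σ-field at time $T_k+(2k-1)/n$, and let $S^n$ jump by $\Delta S_{T_k}$ at time $T_k+2k/n$. On $\{T_k<\infty\}$, everything revealed earlier is $\mathcal F^\Lambda_{T_k}$-measurable. So predictable controls can use exactly the $\mathcal F^\Lambda_{T_k}$-measurable actions at the $k$th jump. Pasting along the intervals $(T_{k-1},T_k]$ shows that the same holds for $\Lambda$-measurable controls of $S$. The values thus agree for every $n$, and $(S^n,N^n)$ converges almost surely. ∎

## 4. Information flows in a Lévy setting

We now find the limits of the compound Poisson models with sensors used by Bank and Besslich. All problems in this section are reversible.

### 4.1. The spectrum of an information flow

Give the Lévy triplets on $\mathbb R^l$ the topology generated by the maps $\theta\mapsto\theta(\varphi)$, $\varphi\in\mathcal D_l$. It is Polish and corresponds to weak convergence of infinitely divisible laws (Jacod and Shiryaev, 2003, Section VII.2). Let $\mathbb T$ be the closed set of triplets on $\mathbb R^d$ with $\|\theta\|=1$. The maps $\theta\mapsto\theta(\varphi)$ are bounded on $\mathbb T$.

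**Definition 4.1 (Spectrum).** A *spectrum* is a finite Borel measure $m$ on $\mathbb T$. Its *Hamiltonian* is
$$\mathcal H_m(\varphi_1,\dots,\varphi_k)=\int\max_{a\le k}\theta(\varphi_a)\,m(d\theta),\qquad k\in\mathbb N,\ \varphi_a\in\mathcal D_d.\tag{4.1}$$
By Kolmogorov's theorem there are Lévy processes $L^B$, indexed by the Borel sets $B\subset\mathbb T\times[0,1]$, with triplets $\int_B\theta\,m(d\theta)\,du$, that are independent and finitely additive over disjoint sets. The model $M(m,T)$ carries their joint filtration. Its splittings are the tuples $(L^{B_j})$, stopped at $T$, for finite Borel partitions $(B_j)$. We write $V(m,T,\pi)$ for its values.

Informally, the driver is a superposition of infinitesimal Lévy processes, and the controller knows the triplet of each before she acts on it. Condition (iii) of Definition 2.1 is verified in the proof of part (i) below.

### 4.2. Convergence and comparison

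**Theorem 4.2.**

(i) *For fixed $T>0$, a family of models $M(m,T)$ satisfies (UT) if and only if its spectra are weakly relatively compact.*

(ii) *We have $V(m_n,T,\pi)\to V(m,T,\pi)$ for all $T$ and all reversible $\pi$ if and only if $m_n\to m$ weakly. In particular, these values determine the spectrum.*

(iii) *For spectra $m$ and $m'$, the following are equivalent:*

- (α) *$V(m,T,\pi)\le V(m',T,\pi)$ for all $T$ and all reversible $\pi$;*
- (β) *$\mathcal H_m\le\mathcal H_{m'}$;*
- (γ) *there is a Markov kernel $Q$ on $\mathbb T$ such that, for all Borel sets $B$,*
$$\int_B\theta\,m(d\theta)=\int Q(\theta,B)\,\theta\,m'(d\theta).$$

*Proof of (i).* Both properties are equivalent to
$$\sup_m m(\mathbb T)<\infty,\qquad\lim_{R\to\infty}\sup_m\int\nu(|y|>R)\,m(d\theta)=0.\tag{4.2}$$
A subset of $\mathbb T$ is relatively compact exactly when its Lévy measures have uniformly small tails. So (4.2) is equivalent to weak relative compactness, by Markov's inequality and Prokhorov's theorem.

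Under (4.2), jumps larger than $R$ are uniformly unlikely. Once they are removed, the integrals (2.2) are bounded in $L^2$ by a constant depending only on $R$, $T$ and $m(\mathbb T)$. This gives (UT).

Conversely, split $\mathbb T$ into $2^d$ sets according to the signs of the coordinates of $b$. The resulting vector of pieces has a triplet of norm $m(\mathbb T)$. So (UT) implies (4.2) by (A1). ∎

For the other parts we express the values through $\mathcal H_m$. Let $A=\{1,\dots,k\}$. The *outcome* of a control is the vector $U$ with blocks $U^a=\sum_j\int1_{\{a^j=a\}}dS^j$. The state solves
$$X=\sum_a\int f(X_-,a)\,dU^a.\tag{4.3}$$
Let $K_k(m)$ be the set of triplets of the vectors $(L^{B_1},\dots,L^{B_k})$, over all partitions into $k$ sets. Every outcome in $M(m,T)$ has its triplet in this set. With $\iota_a$ the embedding of the $a$th block, the elements of $K_k(m)$ are
$$\vartheta(\varphi)=\sum_a\int q_a(\theta)\,\theta(\varphi\circ\iota_a)\,m(d\theta),\qquad q_a\ge0,\quad\sum_aq_a=1.\tag{4.4}$$
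By weak* compactness in $L^\infty(m)$, the set $K_k(m)$ is compact and convex. By the separation theorem, it consists of the triplets with
$$\vartheta(\varphi)\le\mathcal H_m(\varphi\circ\iota_1,\dots,\varphi\circ\iota_k)\quad\text{for all }\varphi\in\mathcal D_{dk}.\tag{4.5}$$
Countably many of these inequalities suffice, since the space of triplets is second countable.

Let $L^\vartheta$ be a Lévy process with triplet $\vartheta$. In the manner of Nisio (1976), put, for $\delta=T2^{-l}$,
$$\mathsf E_\delta u(x)=\sup_{\vartheta\in K_k(m)}\mathbb E\Big[u\Big(x+\sum_af(x,a)L^{\vartheta,a}_\delta\Big)\Big],\qquad w_\delta(m)=(\mathsf E_\delta)^{T/\delta}g(0).$$

**Lemma 4.3.**

(a) *If $U$ is an Itô semimartingale on $[0,T]$, on any filtered space, with triplet in $K_k(m)$, then the solution of (4.3) satisfies $\mathbb E[g(X_T)]\le\liminf_{\delta\to0}w_\delta(m)$.*

(b) *We have $V(m,T,\pi)\ge w_\delta(m)-o(1)$ as $\delta\to0$, uniformly over relatively compact sets of spectra. Consequently $V(m,T,\pi)=\lim_\delta w_\delta(m)$.*

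(c) *For the problem with $X=U$ and $g(x)=\sum_a\varphi_a(x^a)$, we have $V(m,T,\pi)/T\to\mathcal H_m(\varphi_1,\dots,\varphi_k)$ as $T\to0$.*

*Proof.* (a) Take the piecewise Lévy approximations $U^l$ of Lemma A.4. By backward induction, the Euler scheme driven by $U^l$ has payoff at most $w_\delta(m)$. It converges to $X$ by Lemmas A.2(b) and A.1.

(b) The iterates of $\mathsf E_\delta$ are bounded and lower semicontinuous. So the suprema may be restricted to a countable dense subset of $K_k(m)$. By monotone convergence, a feedback rule that uses finitely many triplets comes arbitrarily close to $w_\delta(m)$. A common refinement of the corresponding partitions implements this rule in $M(m,T)$. Lemma A.2(b), applied to the outcome, bounds the Euler error uniformly. The last assertion follows from (a).

(c) By Itô's formula,
$$\mathbb E[g(U_T)]=\mathbb E\int_0^T\theta_t\big(g(U_t+\cdot)-g(U_t)\big)\,dt .$$
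The function $g$ and all its derivatives are bounded. Hence the integrand differs from $\theta_t(g)$ by at most $c\,(|U_t|\wedge1)$. By (A2), the expectation of this error tends to $0$ with $t$, uniformly over controls. By (4.4), the maximum of $\vartheta(g)$ over $K_k(m)$ is $\mathcal H_m(\varphi_1,\dots,\varphi_k)$, and a constant control attains it. ∎

*Proof of Theorem 4.2 (ii).* Let $m_n\to m$. By (i) and Lemma 3.3 we may assume that $\pi$ is finite.

The outcomes $U^n$ of $1/n$-optimal controls are tight, by (A2) and Aldous's criterion. Since $\mathcal H_{m_n}\to\mathcal H_m$, Lemma A.5 and (4.5) show that every limit point has its triplet in $K_k(m)$. By (A3) and Lemma 4.3,
$$\limsup_nV(m_n,T,\pi)\le V(m,T,\pi).$$

On the other hand, each $\vartheta\in K_k(m)$ is a limit of triplets $\vartheta_n\in K_k(m_n)$. This is clear from (4.4) for continuous $(q_a)$, and these are dense in $L^1(m)$. Let $u_n$ and $u$ be corresponding iterates of $\mathsf E_\delta$ for $m_n$ and $m$. Induction and Fatou's lemma give $\liminf u_n(x_n)\ge u(x)$ whenever $x_n\to x$. So $\liminf_nw_\delta(m_n)\ge w_\delta(m)$, and Lemma 4.3(b) gives the matching lower bound.

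For the converse, note first that $\mathcal H_m$ determines $m$. Indeed, differences of the functions $\max_a\theta(\varphi_a)$ form a vector lattice of bounded functions on $\mathbb T$. It contains the constant $1$ by (2.4), and it generates the Borel σ-field.

Now suppose that the values converge. Using the problems $\pi^R$, we see that (UT) holds. So $(m_n)$ is relatively compact. Every limit point has the same values as $m$, hence the same Hamiltonian by Lemma 4.3(c), and therefore equals $m$. ∎

*Proof of Theorem 4.2 (iii).* Lemma 4.3(c) shows that (α) implies (β). By (4.5), (β) implies $K_k(m)\subset K_k(m')$ for all $k$. This gives (α) by Lemmas 4.3(b) and 3.3.

Assume (γ). Partition $\mathbb T$ into sets $B_a$ on which $\theta(\varphi_a)$ is maximal. Then
$$\mathcal H_m(\varphi_1,\dots,\varphi_k)=\sum_a\int Q(\theta,B_a)\,\theta(\varphi_a)\,m'(d\theta)\le\mathcal H_{m'}(\varphi_1,\dots,\varphi_k).$$

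Finally, assume (β). Identify $\mathbb T$, as a measurable space, with $\{0,1\}^{\mathbb N}$. Consider the partition given by the first $n$ coordinates. The inclusion $K_{2^n}(m)\subset K_{2^n}(m')$ provides weights $q^n_B\ge0$ with sum $1$ such that $\int q^n_B\,\theta\,dm'=\int_B\theta\,dm$ for each of its cells $B$. Extend the weights additively to coarser cylinder sets, and take weak* limits in $L^\infty(m')$ along a diagonal subsequence. Outside a null set, the limits are additive on all cylinder sets. So they extend to a Markov kernel $Q$. The identity in (γ) holds for cylinder sets, and hence for all Borel sets. ∎

### 4.3. Jump sensors

Let alarms arrive at the jump times of a Poisson process $N$ with rate $\lambda$. Let $(Z_i,Y_i)$ be i.i.d. pairs, independent of $N$, of a real signal and a shock in $\mathbb R^d$. Let $L^0$ be an independent Lévy process with triplet $\theta_0$. It may contain calendar time and undetected shocks. Put
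$$S=L^0+\sum_{i\le N}Y_i,$$
stopped at $T$, in the filtration generated by all these data. Let $\Lambda$ be generated by $\mathcal P$ and the processes $\sum_{i\le N}1_B(Z_i)$ for Borel sets $B$. We call $M(S,\Lambda)$ a *sensor model*. Its spectrum $m$ is obtained by normalizing $\theta_0$ and the compound Poisson triplets $\varphi\mapsto\mathbb E[\varphi(Y_1)\mid Z_1]$, so that
$$\mathcal H_m(\varphi_1,\dots,\varphi_k)=\max_a\theta_0(\varphi_a)+\lambda\,\mathbb E\Big[\max_a\mathbb E[\varphi_a(Y_1)\mid Z_1]\Big].\tag{4.6}$$
A Hamiltonian of this form appears in Bank and Körber (2022).

**Corollary 4.4.** *For reversible problems, a sensor model has the values $V(m,T,\pi)$ of its spectrum. The limits of these values, for all horizons and along (UT) sequences of sensor models, are exactly the values of arbitrary spectra. Each spectrum is already reached with $L^0=0$.*

*Proof.* By a monotone class argument, a $\Lambda$-measurable control is predictable between alarms and is a predictable function of the signal at alarms. By (4.5) and (4.6), its outcome has its triplet in $K_k(m)$. Lemma 4.3(a) gives one inequality.

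For the other, we repeat the proof of Lemma 4.3(b). There, only the law of the increment over each cell matters. The law given by weights $(q_a)$ is produced by using, for each signal and for silence, action $a$ during the corresponding fraction $q_a$ of the cell. On $\{N_T\le r\}$ such a control agrees with a control of $M(S,\Lambda)$, and we let $r\to\infty$.

By Theorem 4.2, all limits are given by spectra. Compound Poisson triplets are dense among all triplets. So the spectra carried by finitely many of them are weakly dense, and each of these belongs to a sensor model with $L^0=0$. ∎

### 4.4. Illustration

We return to (2.1), with driver $(t,P)$. For $a\in\{-1,0,1\}$, let $\varphi_a(s,y)=ay-\kappa|a|s$ on a neighbourhood of the unit ball. Then $\mathcal H_m(\varphi_{-1},\varphi_0,\varphi_1)$ is the best expected gain per unit time.

For the threshold sensor, (4.6) gives $\lambda(1-\eta^2)/2$, the value found by Bank and Besslich. For the spectrum with the two atoms belonging to $(t/2,P^\pm)$, we obtain $2(\lambda/4-\kappa/2)^+=(\lambda/2-\kappa)^+$. This is the value of the alternating regimes in Section 2.

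Finally, let $P$ jump symmetrically by $\pm n^{-1/2}$ at rate $n$. Let each jump be announced by a sign that is correct with probability $(1+\beta n^{-1/2})/2$, where $\beta\geq0$. The spectra converge to one with three atoms, belonging to
$$(t,0),\qquad(0,\;W^++\beta t/2),\qquad(0,\;W^--\beta t/2),$$
where $W^\pm$ are independent Brownian motions with variance $1/2$. By Theorem 4.2 and Corollary 4.4, the values of all reversible problems converge. The gain per unit time is $\beta$, whatever the holding cost. The limiting driver is $(t,W)$ for a Brownian motion $W$, whose own filtration has $\mathcal P=\mathcal O$. The sensor keeps its value even though no jump is left to detect, and the splitting records this.

## Appendix: Estimates for controlled semimartingales

For a semimartingale $U$ with characteristics $(B,\langle U^c\rangle,\nu)$, define the predictable increasing *activity*
$$\Gamma=\sum_i\operatorname{Var}(B^i)+\operatorname{tr}\langle U^c\rangle+\chi*\nu .$$
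For an Itô semimartingale, $d\Gamma=\|\theta_t\|\,dt$. We use three known facts about families of semimartingales of a fixed dimension, each constant after a finite time.

**(A1)** The family satisfies (UT) if and only if $\Gamma_\infty$ and $(\Delta U)^*$ are bounded in probability (Jacod and Shiryaev, 2003, Section VI.6).

**(A2)** Under (UT), for uniformly bounded predictable $H$, we have $(\int H\,dU)^*\to0$ in probability whenever $\int_0^\infty|H|\,d\Gamma\to0$ in probability. This is Lenglart's inequality, applied after removing the jumps above a large fixed level.

**(A3)** Let $U^n$ satisfy (UT) and converge in law to $U$, jointly with countably many other adapted càdlàg processes. Then $U$ is a semimartingale for the filtration generated by all the limits. The covariations $[U^n,U^n]$ converge along with $U^n$. So do the solutions of $X^n=\int F(X^n_-)\,dU^n$ for bounded Lipschitz $F$. See Kurtz and Protter (1991) and Jacod and Shiryaev (2003, Sections VI.6 and IX.6). Countably many companions are covered by the Bichteler–Dellacherie theorem, because the bound in (UT) does not depend on them.

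**Lemma A.1 (Stability).** *Fix $f$. Along a (UT) sequence of systems with arbitrary controls, let $X$ solve (2.3), and let $X'$ be adapted and càdlàg with*
$$X'=J+\sum_j\int f(X'_-,a^j,C)\,dS^j .$$
*If $J^*\to0$ in probability, then $(X'-X)^*\to0$ in probability.*

*Proof.* The difference $D=X'-X$ solves $D=J+\int dY\,D_-$. Here $Y$ is a $q\times q$ matrix of integrals of bounded difference quotients of $f$, so the processes $Y$ satisfy (UT).

At the cost of an event of small probability, we make three changes. We remove the jumps of $Y$ above a large level. We freeze $J$ just before it exceeds $\varepsilon$. Finally, let $G$ be the sum of the predictable quadratic variation and the variation of the drift in the canonical decomposition of $Y$. We stop $Y$ when $G$ reaches a large level. By (A1) the levels can be chosen uniformly, and $G$ is then uniformly bounded.

The times $\tau_u=\inf\{t:G_t\ge u\}$ are predictable. Put $e(u)=\mathbb E[\sup_{t<\tau_u}|D_t|^2]$, which is finite after localization. Doob's inequality and a time change give
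$$e(u)\le c\varepsilon^2+c\int_0^ue(v)\,dv .$$
Gronwall's lemma yields $\mathbb E[(D^*)^2]\le c'\varepsilon^2$. ∎

Given a deterministic grid, let $\eta(t)$ be its last point strictly before $t$. The Euler scheme is
$$\bar X=\sum_j\int f(\bar X_\eta,a^j,C)\,dS^j .$$

**Lemma A.2 (Euler scheme).** *We have $(\bar X-X)^*\to0$ in probability, uniformly over controls, in each of the following cases.*

(a) *The system is fixed and the mesh tends to $0$.*

(b) *The systems satisfy (UT) and have a fixed number of pieces. Their activities satisfy $d\Gamma\le d\mu$ for deterministic measures $\mu$ of bounded mass, and the largest mass of a cell tends to $0$.*

*Proof.* Put $K=|\bar X_--\bar X_\eta|\wedge1$. By Lemma A.1 and (A2), it suffices to show that $\int K\,d\Gamma\to0$ in probability.

In case (b), (A2) gives $\sup_t\mathbb E[K_t]\to0$, and $\mathbb E\int K\,d\Gamma\le\int\mathbb E[K_t]\,d\mu$.

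In case (a), let $\tau_u=\inf\{t:\Gamma_t\ge u\}$, so that $\int K\,d\Gamma=\int_0^{\Gamma_\infty}K_{\tau_u}\,du$. By dominated convergence it suffices to treat one $u>0$ on the event $\{\tau_u<\infty\}$. Let $(\sigma_i)$ announce the predictable time $\tau_u$. By (A2), the oscillation of $\bar X$ on $[\sigma_i,\tau_u)$ is small for large $i$, uniformly over grids and controls. For fixed $i$ and small mesh, $\eta(\tau_u)\ge\sigma_i$ outside an event of small probability. Hence $K_{\tau_u}\to0$ in probability, uniformly over controls. ∎

A *grid control* is constant on the cells $(i2^{-l},(i+1)2^{-l}]$ for some $l$ and is measurable at their left endpoints.

**Lemma A.3 (Sampling).** *Fix a system $M$ and a finite problem. Let $M^l$ be obtained by sampling the pieces and the filtration at the dates $i2^{-l}\le l$. Then:*

(a) *grid controls achieve the value $V(M)$ as a supremum, the payoff of each of them in $M^l$ tends to its payoff in $M$, and $V(M^l)\to V(M)$;*

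(b) *the value is unchanged by an extension of the filtered space under which martingales remain martingales;*

(c) *for systems on a common canonical filtered space, the value is continuous in the law with respect to total variation.*

*Proof.* The predictable rectangles with dyadic endpoints generate $\mathcal P$ on $(0,\infty)$, and $C_\eta\to C$ by left-continuity. So every control is approximated by grid controls that differ from it on a set whose $d\Gamma$-measure tends to $0$ in probability. Their payoffs converge by (A2) and Lemma A.1. Controls of $M^l$ are grid controls, and their states are Euler schemes stopped at $l$. Lemma A.2(a) now gives (a).

The value $V(M^l)$ is computed by backward induction from conditional expectations of variables on the original space. The extension does not alter these, which gives (b). It is also a supremum of expectations of a fixed family of functionals bounded by $\sup|g|$, which gives (c). ∎

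**Lemma A.4 (Freezing).** *Let $U$ be an Itô semimartingale on $[0,T]$ whose triplet lies a.e. in a set $K$ of bounded norm. On an extension as in Lemma A.3(b), there are processes $U^l\to U$ in the Émery topology that are piecewise Lévy for the grids $iT2^{-l}$ and have triplets in $K$.*

*Proof.* By the Grigelionis representation (Jacod and Protter, 2012, Theorem 2.1.2), such an extension carries a Brownian motion $W$ and a Poisson measure $\mathfrak p$ on $[0,T]\times\mathbb R$, with Lebesgue intensity $\mathfrak q$, for which
$$U=\int b\,dt+\int\sigma\,dW+h(\gamma)*(\mathfrak p-\mathfrak q)+(\gamma-h(\gamma))*\mathfrak p .$$
The coefficients are predictable. The triplet of $U$ consists of $b$, $\sigma\sigma^\top$ and the image of Lebesgue measure on $\{\gamma\neq0\}$ under $\gamma$.

The coefficients $(b,\sigma,\gamma)$ form a separable space under the metric
$$|b-b'|+|\sigma-\sigma'|+\Big(\int|\gamma-\gamma'|^2\wedge1\,dz\Big)^{1/2}.$$
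They lie a.e. in the bounded subset of those whose triplet is in $K$. Approximate them in $\mathbb P\otimes dt$-measure by finite-valued grid processes with values in this subset. Define $U^l$ by the same formula.

The drifts converge in variation, and the two martingale terms converge in $L^2$. The function $y-h(y)$ is Lipschitz and vanishes near $0$. So, by the Cauchy–Schwarz inequality, the difference $\psi^l$ of the last integrands satisfies $\mathbb E[(|\psi^l|\wedge1)*\mathfrak q_T]\to0$. Hence the last terms converge in variation, in probability. ∎

The final lemma is a closedness result of the kind studied by Liu and Neufeld (2019).

**Lemma A.5 (Limits of triplets).** *In the situation of (A3), suppose that the $U^n$ are Itô semimartingales with $\|\theta^n_t\|\le K$. Then the same holds for $U$. If $\varphi\in\mathcal D_l$, $\theta^n_t(\varphi)\le c_n$ a.e. on $[0,T]$ and $c_n\to c$, then $\theta_t(\varphi)\le c$ a.e. on $[0,T]$.*

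*Proof.* Let $\psi$ be $\varphi$ minus its second-order Taylor polynomial at $0$, and put
$$\varphi\star U=\nabla\varphi(0)\cdot U+\tfrac12\operatorname{tr}\big(\nabla^2\varphi(0)[U,U]\big)+\sum\psi(\Delta U).$$
The function $\psi$ is continuous and is $O(|y|^3)$ at $0$. So (A3) gives $\varphi\star U^n\to\varphi\star U$ in law, jointly with the other processes.

The process $\varphi\star U^n$ has jumps $\varphi(\Delta U^n)$ and compensator $\int\theta^n_t(\varphi)\,dt$. It is bounded in $L^2$ on $[0,T]$, uniformly in $n$. Hence the supermartingale property of $\varphi\star U^n-c_nt$ passes to $\varphi\star U-ct$. The compensator of $\varphi\star U$ therefore has increments at most $c\,dt$.

Taking $\varphi=\chi+e\cdot h$ for all sign vectors $e$ gives $d\Gamma\le K\,dt$. So $U$ is an Itô semimartingale with $\|\theta_t\|\le K$. The compensator of $\varphi\star U$ is then $\int\theta_t(\varphi)\,dt$, and the last assertion follows. ∎
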